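# Conditional Lower Bounds for Parallel Local Optimization of Quantum Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Local optimization shrinks a quantum circuit by calling an oracle optimizer on short segments until no segment of $\Omega$ gates can be improved. For constant $\Omega$, the POPQC algorithm of Liu, Arora, Xu, and Acar does this in $O(n\lg n)$ work and $O(r\lg n)$ span, but its number of rounds $r$ can be linear in the circuit size $n$. We ask what it costs to make the span sublinear for every oracle.

We construct one well-behaved, polynomial-time oracle for Clifford+T circuits that turns local optimization into a computer. For $\Omega$ above an absolute constant, it simulates $T$ steps on $k$ bits using $q$ qubits and $T\cdot\mathrm{poly}(k,q,\Omega)\cdot 2^{O(k/(\Omega^2\lg q))}$ gates. Consequently, even for a large constant $\Omega$, computing any result that local optimization can reach with this oracle is $\mathsf{SC}^2$-hard. If evaluating narrow reversible circuits is inherently sequential, span $n^{1-\varepsilon}$ requires work $n^{\gamma\Omega^2\lg n}$, where $\gamma>0$ depends only on $\varepsilon$. Under the Exponential Time Hypothesis, finding the best order of oracle calls requires time of the same form. Both exponents are optimal up to constant factors.

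We also bound optimizers that may use arbitrary transformations. Under the same sequentiality hypothesis, an optimizer of span $n^{1-\varepsilon}$ needs work $n^{\gamma\Omega^2}$ just to remove more than two thirds of the gates from circuits that POPQC, with our oracle, erases completely.

## 1 Introduction

Useful quantum programs are expected to have millions of gates, each of which costs time and adds error. Finding the smallest equivalent circuit is intractable in general [12, 17], so optimizers usually work on small pieces.

Arora et al. [1] gave this practice a guarantee, called local optimality: a given oracle optimizer cannot improve any segment of length $\Omega$. Liu et al. [13] obtained the guarantee in parallel, for every well-behaved oracle. Their POPQC algorithm makes $O(n)$ oracle calls. For constant $\Omega$, it has $O(n\lg n)$ work and $O(r\lg n)$ span. The number of rounds $r$ is small in their experiments but can be $\Theta(n)$. Could another algorithm guarantee sublinear span, perhaps at the price of more work?

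The usual evidence against such an algorithm would be $\mathsf P$-hardness, but there is an obstacle. Dahlhaus and Warmuth [8] showed that reachability under a fixed, finite set of length-reducing rules can be decided in polynomial work and polylogarithmic span. Every rewrite deletes a letter, and this sharply limits how much information a sequence of rewrites can carry along. Their polynomial, however, depends on the rules and the alphabet. For circuits, the rules grow with $\Omega$ and the alphabet grows with the number of qubits $q$.

In this paper, we show that local optimization can carry on the order of $\Omega^2\lg q\lg n$ bits, and that this quantity governs the work needed for sublinear span. We store a tape inside the circuit and move a head over it with size-reducing rewrites. Each rewrite must delete something, so the head carries disposable gates as fuel. It carries $\Theta(\Omega)$ units at a time, and burns $O(1)$ of them to pass $\Theta(\Omega)$ cells. Polynomially much fuel therefore supplies a tape of $\Theta(\Omega^2\lg n)$ cells, and each cell stores $\lg q$ bits in the name of a qubit.

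This bounds algorithms whose output can be reached by oracle calls. To bound all optimizers, we make the unitary of the circuit depend on the answer to the computation. The main tool is a way to commute a reversible gate past a multiply controlled NOT by local identities, in linear space.

Our contributions concern one fixed oracle and $\Omega$ above an absolute constant. They are the following.

- An unconditional simulation of small-memory computations by local optimization (Theorem 6), which gives $\mathsf{SC}^2$-hardness at constant $\Omega$ (Corollary 10).
- Circuits that POPQC erases completely if a reversible computation accepts, and that have no equivalent circuit with fewer than $n/3$ gates if it rejects (Theorem 9).
- Lower bounds on the work needed for span $n^{1-\varepsilon}$, under a sequentiality hypothesis (Corollary 11). For unrestricted optimizers, they exclude every work bound of the form $f(\Omega)\,n^{O(1)}$.
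- A lower bound on finding the best order of oracle calls, under the Exponential Time Hypothesis (Corollary 12).
- Unconditional examples on which POPQC needs $\Theta(n)$ calls and rounds, with constants independent of $\Omega$ (Theorem 5).

Proposition 13 makes the Dahlhaus–Warmuth bound explicit. It matches our lower bounds for algorithms that follow the oracle. Our oracle is designed to be hard, so the results limit guarantees that hold for all oracles, as POPQC's do. They say nothing about a particular optimizer such as VOQC.

## 2 Background

### 2.1 Gates and Circuits

We use the gates $\mathtt H$, $\mathtt X$, $\mathtt{CNOT}$, and $\mathtt{RZ}(j\pi/4)$ for integers $j$, where $\mathtt{RZ}(\theta)=\mathrm{diag}(1,e^{i\theta})$. Qubits are named $0,\dots,q-1$. A circuit is a sequence of gates, written in time order. Two circuits are **equivalent** if they have the same unitary. For a sequence $u$ of self-inverse gates, $u^{-1}$ is the reversed sequence. A **reversible circuit** consists of NOT, CNOT, and Toffoli gates.

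### 2.2 Local Optimization

An **oracle** maps each circuit to an equivalent circuit that is no longer. It is **well-behaved** if it cannot shorten any segment of its own output [13].

An **improvement** replaces a segment of at most $2\Omega$ gates by the oracle's output on it, provided that this output is shorter. A circuit is **locally optimal** if the oracle shortens no segment of at most $\Omega$ gates. An **outcome** of $C$ is a locally optimal circuit reachable from $C$ by improvements.

We consider two classes of algorithms.

- An algorithm is **oracle-driven** if it always returns an outcome. It may find the outcome by any means, and it may know the oracle's code. POPQC is oracle-driven [13].
- An algorithm is **competitive** if it always returns an equivalent circuit, and returns fewer than $n/3$ gates whenever every outcome of its $n$-gate input is empty.

The second requirement is much weaker. It is met by any correct optimizer that comes close to POPQC's gate count.

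### 2.3 Parallelism Model and Assumptions

We use work and span. A function computable in space $O(\lg n)$ is computable in $n^{O(1)}$ work and $O(\lg^2 n)$ span. The class $\mathsf{SC}^2$ consists of the problems solvable simultaneously in polynomial time and $O(\lg^2 n)$ space. It is not known to lie in $\mathsf{NC}$.

Our reductions are unconditional. Their quantitative consequences use one of two unproved assumptions.

**Sequentiality Hypothesis.** There is $\delta>0$ such that, for every $\varepsilon>0$ and every superpolynomial function $T(k)$, no algorithm evaluates all reversible circuits with $k$ wires and at most $T(k)$ gates, on a given input, within $2^{\delta k}$ work and $T(k)^{1-\varepsilon}$ span.

This is a worst-case relative of the assumption that iterating a cryptographic function is sequential [4].

**Exponential Time Hypothesis (ETH)** [11]. There is $\delta>0$ such that 3-SAT on $k$ variables cannot be decided in time $O(2^{\delta k})$.

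## 3 A Tape Inside a Quantum Circuit

### 3.1 Scripts

A **cell** holds a payload and a note. The **payload** is a permutation of the basis states of at most six qubits, none of which is qubit $0$. The **note** is a qubit name, used only as data. A cell is **blank** if its payload is the identity and its note is $0$. The unitary of a sequence of cells is that of its payloads, in order.

Fix $w=32$. A **script** consists of an initial tape of $s$ cells and a list of commands of two kinds.

- A **step** applies a map $F$ to the $w$ consecutive cells at a specified position. The map is given by a table and must preserve the unitary of every $w$-tuple. A step may be marked **optional**.
- A **left load** or **right load** sets the payload of the first or last cell to a specified permutation. That cell must have the identity payload beforehand, in every run.

A **run** chooses which optional steps to perform. It **accepts** if all cells are blank at the end. The **unitary of the script** is that of the left loads in reverse order, followed by the initial tape, followed by the right loads in order.

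### 3.2 Letters

We write circuits as words over the following letters.

- Cells, each with a **color** in $\{0,1,2\}$.
- Fuel $\circ$, walls $\vdash,\ \sharp,\ \dashv$, a choice mark $?$, and an end mark $\lozenge$.
- **Orders** $\iota$. An order is either a pair $(u\to v)$ of $w$-tuples of colored cells with equal unitaries, or $\mathrm{pull}_\kappa$ with $\kappa\in\{1,2\}$.
- **Heads** $\triangleleft_\iota$, $\triangleright$, and $\star$.

Every letter other than a cell has the identity as its unitary.

**Lemma 1 (Encoding).** *There is an absolute constant $c$ such that each letter can be encoded by a distinct circuit of exactly $c$ gates with the same unitary. The gate $\mathtt{RZ}(\pi/2)$ occurs in an encoding only as its first gate. An encoding ends with a one-qubit gate and has no two equal adjacent CNOTs.*

*Proof.* A letter is specified by a type from a fixed finite set and a bounded list of qubit names. Start with $\mathtt{RZ}(\pi/2)\,\mathtt{RZ}(-\pi/2)$ on qubit $0$. Write the type in binary on qubit $0$, using $\mathtt{XX}$ and $\mathtt{HH}$. Write each name $a$ as $\mathtt X_a\mathtt X_a$. This header has a fixed length, determines the letter, and is equivalent to the identity.

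For a cell, append its payload. Together with the idle qubit $0$, the payload is an even permutation. Every even permutation is a product of NOT, CNOT, and Toffoli gates without further qubits [16]. Expand the Toffoli gates exactly over $\mathtt H$, $\mathtt{CNOT}$, and $\mathtt{RZ}(\pm\pi/4)$, and cancel equal adjacent CNOTs.

Finally, pad every encoding to a common length with at least one of the identities $\mathtt{XX}$ and $\mathtt{RZ}(\pi/4)\mathtt{RZ}(\pi/4)\mathtt{RZ}(-\pi/2)$ on qubit $0$. ∎

By Lemma 1, one encoded word can occur inside another only at letter boundaries. From now on we identify words with their encodings.

## 4 The Oracle

The oracle applies the rules below, for all $B\ge w$. Here $P$ and $Q$ are words of exactly $B$ cells, and $d,d'$ are cells.

An order $\iota=(u\to v)$ acts on $PQ$ by replacing the leftmost occurrence of $u$, if there is one, by $v$. A pull order leaves $PQ$ unchanged. The order $\mathrm{pull}_\kappa$ **matches** $P$ if the first cell of $P$ has color $\kappa$ and the identity payload.

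| Name | Rule | Condition |
|---|---|---|
| dispatch | $\triangleright\dashv\circ^{B+1}\iota\ \to\ \circ^{B}\triangleleft_\iota\dashv$ | |
| advance | $P\circ^{e}\sharp\,Q\circ^{f}\triangleleft_\iota\ \to\ P'\circ^{e+B}\triangleleft_\iota\,\sharp\,Q'\circ^{f-B-1}$ | $f\ge B+2$ and $P'Q'=\iota(PQ)$ |
| turn | $\sharp\,P\circ^{f}\triangleleft_\iota\ \to\ \sharp\,P\circ^{f-1}\triangleright$ | $1\le f\le B+1$ |
| arrive | $\vdash P\circ^{f}\triangleleft_\iota\ \to\ \vdash P\,\triangleright$ | $f\ge1$; $\iota$ is not a pull matching $P$ |
| pull | $d\vdash P\circ^{f}\triangleleft_\iota\ \to\ \vdash P'\,\triangleright$ | $\iota=\mathrm{pull}_\kappa$ matches $P$ |
| return | $\triangleright\,\sharp\,P\circ^{f}z\ \to\ \sharp\,P\circ^{f-1}\triangleright\,z$ | $f\ge1$; $z$ is $\sharp$ or $\dashv$ |
| feed | $d\circ^{f}\triangleright\dashv d'\ \to\ d''\circ^{f}\triangleright\dashv$ | $d$ has the identity payload |
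| take | $\triangleright\dashv\,?\ \to\ \triangleright\dashv$ | |
| skip | $\triangleright\dashv\,?\circ^{B+1}\iota\ \to\ \triangleright\dashv$ | |
| finish | $\triangleright\dashv\lozenge\ \to\ \star$ | |
| erase | $z\,\star\ \to\ \star$ | $z$ is $\circ$, $\sharp$, or a blank cell |
| close | $\vdash\star\ \to$ empty | |
| cancel | $\mathtt{CNOT}_{a,b}\,\mathtt{CNOT}_{a,b}\ \to$ empty | |

In *pull*, $P'$ is $P$ with its first cell given the payload of $d$ and the color $3-\kappa$. In *feed*, $d''$ is $d$ with the payload of $d'$. The rule *cancel* acts on gates rather than letters.

The oracle $\mathcal O$ repeatedly applies the rule whose left side starts leftmost in its input, preferring the longest, until no rule applies. It does not depend on $\Omega$ or $q$. All our lower bounds refer to this oracle.

**Lemma 2 (Correctness of the oracle).** *$\mathcal O$ is a well-behaved, polynomial-time oracle.*

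*Proof.* Each rule is a combination of rearranging, inserting, or deleting identity letters, changing colors, applying a valid order, and moving a payload across identity letters, or else it cancels two CNOTs. So each rule preserves the unitary. Each rule also shortens the circuit, and left sides can be recognized in polynomial time. The output contains no left side, so neither does any of its segments. ∎

## 5 Analysis of the Simulation

Let $\Omega_0=6cw$. For $\Omega\ge\Omega_0$, set
$$B=\lfloor\Omega/(6c)\rfloor,\qquad \rho=\frac{B-1}{B+1}.$$
Since $B\ge 32$, we have $\rho^{-1}\le e^{2/(B-1)}\le 2^{4/B}$.

A **configuration** with $m\ge2$ stations is a word
$$Y\vdash P_m\,\sharp\,P_{m-1}\circ^{f_{m-1}}\sharp\ \cdots\ \sharp\,P_1\circ^{f_1}\triangleright\dashv Z,\qquad 0\le f_i\le B .$$
Station $i$ consists of $P_i$ and its fuel, and the tape is $P_m\cdots P_1$. The word $Y$ consists of cells, and $Z$ contains no head. A **packet** is a word $\circ^{B+1}\iota$. When $Z$ begins with a packet, *dispatch* starts a **trip**, which ends when the head is back at $\dashv$. We will always supply a cell in $Y$ when *pull* needs one.

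**Lemma 3 (Fuel efficiency).** *At each moment of a trip exactly one rule applies, and its left side has at most $\Omega$ gates. The trip ends in a configuration. Among any $a$ consecutive trips, at least $\rho^{i-1}a-(i-1)$ visit station $i$.*

*Proof.* Every rule except *cancel* involves the unique head, and *cancel* does not apply inside an encoded word. The walls determine $B$ and the fuel counts, and the conditions of the rules are then mutually exclusive.

On reaching station $i<m$, the head adds $B$ units of fuel, so the station holds $f\in[B,2B]$ units. There are two cases.

- If $f\le B+1$, the head turns and leaves $f-1\le B$ units.
- Otherwise it advances and leaves $f-B-1\ge1$ units. One of these pays for the return, after which $f-B-2\in[0,B-2]$ units remain.

At station $m$, the head discards all fuel and turns. Thus the trip ends in a configuration. The longest left side has at most $5B+2\le\Omega/c$ letters.

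Suppose that $a_i$ of the trips visit station $i<m$, and that $a_{i+1}$ of them advance from it. Over these trips its fuel changes by
$$a_iB-a_{i+1}(B+2)-(a_i-a_{i+1}).$$
This change is at most $B$, so $a_{i+1}\ge\rho a_i-1$. The claim follows by induction from $a_1=a$. ∎

In particular, among any
$$N=m\,2^{\lceil 4m/B\rceil}$$
consecutive trips, at least one reaches station $m$.

**Lemma 4 (Simulation of scripts).** *Let $\Omega\ge\Omega_0$. Consider a script on $q\ge 2$ qubits with $M\ge1$ commands and $s=mB$ cells, where $m\ge2$. There is a circuit $K$ that has the unitary of the script, satisfies*
$$|K|\le M\,(sq)^{O(1)}\,2^{4s/B^2},$$
*and is computable from the script in space $O(\lg|K|)$. For every CNOT circuit $W$ with no two equal adjacent gates, the circuit $C=W^{-1}KW$ has the following properties.*

1. *$C$ has an empty outcome if and only if some run accepts.*
2. *If every run accepts, then every outcome is empty.*
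3. *Every nonempty outcome has at least $2|W|$ gates.*

*The same circuit has these properties for every larger segment size.*

*Proof.* The circuit $K$ is a configuration that holds the initial tape and has no fuel in its stations. The word $Y$ lists the left loads from right to left. We now describe $Z$.

Exactly one tape cell, the **cursor**, has a nonzero color. Initially it is the first cell, with color $1$. Each step will move the cursor to a chosen cell of its window and switch its color between $1$ and $2$. By inserting $O(s)$ identity steps before each command, we arrange that the cursor lies in the window of each step, and on the first cell at each left load. Its position and color do not depend on the run.

*Steps.* For every $w$-tuple $u$ of uncolored cells, form the order $(u\to F(u))$. Mark the old cursor on its left side and the new cursor on its right side. There are $q^{O(1)}$ such orders. Append $N$ packets for each of them to $Z$.

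These orders can match only at the cursor, so exactly one of them matches the tape. The window lies within two adjacent stations, because $w\le B$. A trip that reaches station $m$ applies its order to every pair of adjacent stations. By Lemma 3, the matching order therefore fires. The cursor then has the other color, so no later packet of this step has any effect. Hence $F$ is applied exactly once.

*Optional steps.* Put $?$ before each packet of the step. Then append the packets of the identity step with the same cursor movement. Either an order for $F$ fires or an identity order does, but not both. Taking all marked packets performs $F$, and skipping all of them omits it.

*Loads.* For a left load, append $N$ packets of $\mathrm{pull}_\kappa$, where $\kappa$ is the cursor's color. The rule *pull* fires exactly once, because it switches the color. For a right load, append a cell with the required payload, which *feed* consumes.

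End $Z$ with $\lozenge$. Since $m/B=s/B^2$, the size bound follows. The cells of $K$ occur in the order that defines the unitary of the script. The construction uses a constant number of counters, each of $O(\lg|K|)$ bits.

Now consider any sequence of improvements of $C$. It is a sequence of rule applications. Until the head disappears, *cancel* does not apply, and the only freedom is between *take* and *skip*. Every applicable left side has at most $\Omega$ gates, so an outcome is a circuit to which no rule applies. The sequence therefore follows some run up to *finish*, at which point $Y$ is exhausted.

If the run accepts, *erase* and *close* remove all letters, and *cancel* removes $W^{-1}W$. Otherwise $\star$ stops at a nonblank cell, and both copies of $W$ remain.

Conversely, every run can be realized. Always call the oracle on exactly the left side of the desired rule. No right side contains $?$, so the oracle makes no further choice during that call. None of these arguments uses an upper bound on the segment length. ∎

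The same mechanism shows that longer segments need not reduce POPQC's call and round counts.

**Theorem 5 (Calls and rounds).** *There is an absolute constant $\eta>0$ with the following property. For every $\Omega\ge\Omega_0$, there are arbitrarily large circuits on which reaching an outcome takes at least $\eta n$ improvements, and on which no two disjoint segments can ever be improved at the same time.*

*Proof.* Take $m=B$ stations of uncolored blank cells, and let $Z$ consist of $a\ge32B$ packets of $\mathrm{pull}_1$. Then $n=O(aB)$. Since $\rho^B\ge1/16$, Lemma 3 gives at least $B(a/16-B)\ge aB/32$ visits to stations.

A segment of $2\Omega$ gates contains $O(1)$ walls and $O(1)$ packets, so one improvement performs $O(1)$ visits. Every improvable segment contains the head. ∎

## 6 Hardness for Oracle-Driven Algorithms

A **program** of width $k$ and length $T$ is a list of $T$ instructions on $k$ bits, all initially zero. Each instruction sets one bit either to a function of at most three bits or to a guessed value. A run accepts if the first bit ends at $1$.

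**Theorem 6 (Simulation of programs).** *Given $\Omega\ge\Omega_0$, $q\ge2$, and a program of width $k$ and length $T$, one can construct in space $O(\lg n)$ a circuit on $q$ qubits with*
$$n\le T\,(kq\Omega)^{O(1)}\,2^{O(k/(\Omega^2\lg q))}$$
*gates, where all constants are absolute. The circuit has an empty outcome if and only if some run accepts. If every run accepts, then every outcome is empty. Every nonempty outcome has at least $n/2$ gates.*

*Proof.* Store $\lfloor\lg q\rfloor$ bits in each note, and use only identity payloads. Let $s$ be the least multiple of $B$ that is at least $2B$ and at least $k/\lfloor\lg q\rfloor$.

For an instruction, bring the at most four notes involved into one window by adjacent swaps, update them, and move them back. This takes $O(s)$ steps. For a guess, set the bit to $0$ and then set it to $1$ by an optional step. At the end, negate the first bit and clear all the others. The tape is blank exactly when the program accepts.

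Apply Lemma 4, with $W$ consisting of $|K|$ gates that alternate between $\mathtt{CNOT}_{0,1}$ and $\mathtt{CNOT}_{1,0}$. ∎

## 7 Hardness for Arbitrary Optimizers

The circuits of Theorem 6 are all equivalent to the identity, so an optimizer that ignores the oracle could discard them. We now make the unitary depend on the computation.

Split a data register $z$ of $k=2\ell\ge4$ qubits into blocks $z_1,\dots,z_\ell$ of two qubits each. Add a target qubit $t$ and ancillas $a_0,\dots,a_\ell$ and $b_0,\dots,b_\ell$, all in arbitrary states. Given Boolean functions $\varphi_1,\dots,\varphi_\ell$ of $z$, define the gates
$$E_j:\ a_j\leftarrow a_j\oplus\varphi_j(z)\,a_{j-1},\qquad D:\ t\leftarrow t\oplus a_\ell,\qquad X:\ a_0\leftarrow a_0\oplus1 .$$
Each $\varphi_j$ will depend on at most four qubits, so these gates are valid payloads. Define the **ladder**
$$\Lambda(\varphi)=D\,U\,D\,U,\qquad U=E_\ell\cdots E_1\,X\,E_1\cdots E_\ell .$$
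The circuit $U$ adds $(1,\varphi_1,\varphi_1\varphi_2,\dots)$ to the vector $(a_0,\dots,a_\ell)$. Thus $\Lambda(\varphi)$ adds $\prod_j\varphi_j(z)$ to $t$ and changes nothing else. This is a variant of the borrowed-ancilla construction of Barenco et al. [3].

A prime denotes the same gate or circuit with the ancillas $b$ in place of $a$. A **move** replaces at most four consecutive gates by at most four gates with the same unitary. Moves are reversible. We write $u\sim v$ if $O(\ell^2)$ moves lead from $u$ to $v$ through words of length $O(\ell)$.

**Lemma 7 (Changing ancillas).** *Every ladder satisfies $\Lambda\sim(\Lambda')^{-1}$.*

*Proof.* It suffices to show that $\Lambda\Lambda'\sim$ empty, because then $\Lambda\sim\Lambda\Lambda'(\Lambda')^{-1}\sim(\Lambda')^{-1}$.

Every gate of $\Lambda$ commutes with every gate of $\Lambda'$. Interleave them so that each gate is followed by its primed copy. Let $G_j$ be the gate $b_j\leftarrow b_j\oplus a_j$, and let $G=G_0\cdots G_\ell$. Insert $G^{-1}G$ on the left. Push $G$ through the word, one pair at a time, using
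$$G_{j-1}G_j\,E_jE_j'=E_jE_j'\,G_{j-1}G_j,\qquad G_0\,XX'=X\,G_0,\qquad G_\ell\,DD'=D'\,G_\ell .$$
The gates $G_i$ commute with each other, and those not displayed commute with the pair. So each pair costs $O(\ell)$ moves.

The result is $G^{-1}D'\tilde UD'\tilde U\,G$, where
$$\tilde U=E_\ell E_\ell'\cdots E_1E_1'\,X\,E_1E_1'\cdots E_\ell E_\ell' .$$
The primed gates in $\tilde U$ commute with the unprimed ones and cancel from the inside out, leaving $U$. The gate $D'$ commutes with every gate of $U$, so its two copies cancel. Finally, $UU$ and $G^{-1}G$ cancel. ∎

For $x\in\{0,1\}^k$, let $\Lambda_x$ be the ladder whose conditions are $\varphi_i(z)=[z_i=x_i]$. It flips $t$ exactly when $z=x$.

**Lemma 8 (Conjugating a ladder).** *Let $g$ be a NOT, CNOT, or Toffoli gate within blocks $j$ and $j+1$. Then $g\,\Lambda_x\,g\sim\Lambda_{g(x)}$. The positions and lengths of the moves do not depend on $x$, and every gate that occurs is determined by at most four bits of $x$, at positions that do not depend on $x$.*

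*Proof.* We first merge two rungs of an arbitrary ladder $\Lambda(\varphi)$. Let $\hat E$ be the gate
$$a_{j+1}\leftarrow a_{j+1}\oplus\varphi_j\varphi_{j+1}\,a_{j-1}.$$
Let $\hat\Lambda$ be the shorter ladder that omits $a_j$ and uses $\hat E$ in place of $E_j$ and $E_{j+1}$. We claim that $\Lambda(\varphi)\sim\hat\Lambda$.

Apply the identity $E_jE_{j+1}=E_{j+1}\hat EE_j$ and its mirror image inside both copies of $U$. In each copy, the two gates $E_{j+1}$ commute with everything between them and cancel. The gates $E_j$ commute with $E_{j+2},\dots,E_\ell$ and with $D$. Moving them outward, and cancelling the two that meet, gives
$$\Lambda(\varphi)\sim E_j\,\hat\Lambda\,E_j .$$
By Lemma 7, we can replace $\hat\Lambda$ by $(\hat\Lambda')^{-1}$. Every gate of this circuit commutes with $E_j$. Cancel the two copies of $E_j$, and use Lemma 7 in reverse. This proves the claim.

Now let $\varphi$ be the conditions of $\Lambda_x$. Pushing $g$ through the ladder gives $g\Lambda_xg\sim\Lambda(\varphi\circ g)$. Outside positions $j$ and $j+1$, the conditions $\varphi_i\circ g$ equal those of $\Lambda_{g(x)}$. Since $g$ is self-inverse, the product of the two remaining conditions is
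$$[(z_j,z_{j+1})=(g(x)_j,g(x)_{j+1})].$$
Thus $\Lambda(\varphi\circ g)$ and $\Lambda_{g(x)}$ merge to the same ladder, and we can run the second merge backward.

The schedule of moves depends only on $\ell$ and $j$. Each gate depends on $x$ only through one block, or through blocks $j$ and $j+1$. ∎

**Theorem 9 (Gap for arbitrary optimizers).** *Given $\Omega\ge\Omega_0$, a reversible circuit $V$ with $k$ wires and $T\ge1$ gates, and $x,y\in\{0,1\}^k$, one can construct in space $O(\lg n)$ a circuit $C$ with*
$$n\le T\,(k\Omega)^{O(1)}\,2^{O(k/\Omega^2)}$$
*gates, where all constants are absolute, such that the following hold.*

1. *If $V(x)=y$, then every outcome of $C$ is empty.*
2. *If $V(x)\ne y$, then every circuit of one- and two-qubit gates that is equivalent to $C$ has at least $n/3$ gates.*

*Proof.* Pad $k$ to an even number at least $4$. By inserting swaps, each made of three CNOTs, we may assume that $V=g_1\cdots g_{T'}$ with $T'=O(kT)$ and that each gate lies within two adjacent blocks.

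We build a script with $O(k)+2B$ cells on $O(k)$ qubits. Its payloads hold a ladder, starting at the second cell. Its notes hold the current string, one bit per note. Initially these are $\Lambda_x$ and $x$.

For each $g_i$, load it on both sides and shift the two copies next to the ladder. Perform the moves of Lemma 8, and then update the string in the notes.

A move involves at most eight gates, so it depends on at most $32=w$ notes. To perform it, we shift payloads across identity cells to open or close a gap, swap the needed notes into one window, make the replacement, and return the notes. This takes $O(s)$ steps, at positions independent of $x$. We extend each step to a full table by leaving a tuple unchanged whenever the intended replacement would alter its unitary.

After the last gate, the tape holds $\Lambda_{V(x)}$. Load the gates of $\Lambda_y^{-1}$ on the right, and shift each one inward. Then apply the steps that cancel $\Lambda_y\Lambda_y^{-1}$ from the middle, and clear the notes. If $V(x)=y$, the unique run accepts. The script is generated by a fixed nest of loops, in logarithmic space.

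The unitary of the script is that of $V^{-1}\Lambda_xV\Lambda_y^{-1}$, which adds
$$f(z)=[z=V(x)]\oplus[z=y]$$
to $t$. Let $K$ be the circuit of Lemma 4, and let $R=|K|$. Let $W$ apply CNOTs from $t$ to $R$ new qubits. Then $C=W^{-1}KW$ has $n=3R$ gates, and part 1 follows from Lemma 4.

The circuit $C$ adds $f(z)$ to each of the $R$ new qubits. If $V(x)\ne y$, then $f$ is not constant. In any equivalent circuit, every new qubit must therefore be connected to the data register by a path of two-qubit gates. Contracting the data register to one vertex gives a connected graph on at least $R+1$ vertices. Hence the circuit has at least $R=n/3$ gates. ∎

We can also read a single output bit this way. Apply $V$, copy bit $i$ to a new wire with a CNOT, and apply $V^{-1}$. This circuit fixes $(x,0)$ exactly when bit $i$ of $V(x)$ is zero.

## 8 Consequences

### 8.1 Sublinear Span is Expensive

**Corollary 10 (Hardness for standard classes).**

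1. *Fix $\Omega\ge\Omega_0$. Distinguishing circuits whose outcomes are all empty from circuits whose outcomes all have at least $n/2$ gates is $\mathsf{SC}^2$-hard under logspace reductions. So an oracle-driven algorithm with polynomial work and polylogarithmic span implies $\mathsf{SC}^2\subseteq\mathsf{NC}$.*
2. *Fix $\gamma>0$. A competitive algorithm for $\Omega=\lceil n^\gamma\rceil$ with polynomial work and polylogarithmic span implies $\mathsf P=\mathsf{NC}$.*

*Proof.* For part 1, consider an $\mathsf{SC}^2$ machine on an input of length $n_0\ge2$. Unroll it into a program without guesses, of width $O(\lg^2n_0)$ and length $n_0^{O(1)}$. To read the input, the program compares the binary head position with each index in turn and copies the hardwired input bit on a match. Theorem 6 with $q=n_0$ gives a circuit of polynomial size.

For part 2, make an instance of the circuit value problem reversible by adding one wire per gate. Apply Theorem 9, with $\Omega=\max(k,\Omega_0)$, to the test for its output bit. The size is polynomial. Lengthen $W$, using more new qubits, until $n^\gamma\ge\Omega$. By Lemma 4, the construction remains valid for the larger segment size. ∎

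**Corollary 11 (Work for sublinear span).** *Assume the Sequentiality Hypothesis. For every $\varepsilon\in(0,1)$ there is $\gamma>0$ such that, for every sufficiently large constant $\Omega$, no algorithm of span $n^{1-\varepsilon}$ is*

- *(a) competitive with work $n^{\gamma\Omega^2}$;*
- *(b) oracle-driven on a fixed number $q\ge2$ of qubits with work $n^{\gamma\Omega^2\lg q}$; or*
- *(c) oracle-driven on all circuits with work $n^{\gamma\Omega^2\lg n}$.*

*Proof.* We evaluate a reversible circuit with $k$ wires and at most $T$ gates by computing its $k$ output bits in parallel. We use Theorem 9 in case (a), and Theorem 6 in cases (b) and (c). In the three cases, respectively, let
$$h=\frac{k}{\Omega^2},\qquad h=\frac{k}{\Omega^2\lg q},\qquad h=\frac{\sqrt k}{\Omega}.$$
In case (c), take $q=2^{\lceil h\rceil}$. In each case, $n\le T\,2^{\mu h}$ for an absolute constant $\mu$ and all large $k$.

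Take $T=2^{\lceil2\mu h/\varepsilon\rceil}$, which is superpolynomial in $k$. Then $n\le T^{1+\varepsilon/2}$. Also $\lg n\le\lambda h$, where $\lambda\ge1$ depends only on $\varepsilon$.

In all three cases the optimizer does at most $2^{\gamma\lambda^2k}$ work. Choose $\gamma=\delta/(2\lambda^2)$. Building the circuit takes $2^{O(\lambda h)}$ work, which is at most $2^{\delta k/2}$ when $\Omega$ is large. The total work for all $k$ bits is therefore at most $2^{\delta k}$ for large $k$. The span is at most
$$T^{(1+\varepsilon/2)(1-\varepsilon)}+O(\lg^2n)\le T^{1-\varepsilon/3}.$$
The size of the optimizer's output reveals the bit, which contradicts the hypothesis. ∎

### 8.2 The Best Order of Oracle Calls is Hard to Find

Different orders of oracle calls can lead to different outcomes. One might hope to improve POPQC's quality by choosing the order well.

**Corollary 12 (Best outcome).** *Assume ETH. There is $\gamma>0$ such that the following holds for every sufficiently large constant $\Omega$. Circuits with an empty outcome cannot be distinguished from circuits whose outcomes all have at least $n/2$ gates in time $n^{\gamma\Omega^2\lg n}$. On a fixed number $q\ge2$ of qubits, they cannot be distinguished in time $n^{\gamma\Omega^2\lg q}$.*

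*Proof.* A 3-CNF formula on $k$ variables is tested by a program that guesses an assignment and checks the clauses. It has width $k+O(1)$ and length $O(k^3)$. Apply Theorem 6 with $h$ and $q$ as in cases (c) and (b) above. Then $\lg n=O(h)$, so the test runs in time $2^{O(\gamma k)}$. Building the circuit takes time $2^{O(h)}$. For small $\gamma$ and large $\Omega$, this contradicts ETH. ∎

### 8.3 The Exponents for Oracle-Driven Algorithms are Optimal

The following is the theorem of Dahlhaus and Warmuth [8], adapted to search and with an explicit exponent. We include a proof only to show that Corollaries 11(b), 11(c), and 12 are tight.

**Proposition 13 (Upper bound).** *For any oracle over our gate set on $q\ge2$ qubits, a smallest outcome can be found with one round of $q^{O(\Omega)}$ oracle calls, $n^{O(\Omega^2\lg q)}$ further work, and $(\Omega\lg q\lg n)^{O(1)}$ span.*

*Proof.* Tabulate all improvements $u\to v$. Put a sentinel before the circuit and add one symbol of left context to each rule. Then $1\le|v|<|u|\le L$, where $L=2\Omega+1$. A shortest reachable circuit is locally optimal, so it suffices to find one.

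Fix a sequence of rewrites, and track the gaps between adjacent symbols. When $u\to v$ is applied, keep the $|v|-1$ inner gaps of $u$ that have been *touched* least often. Identify them, in order, with the inner gaps of $v$, and touch each once. Destroy the other inner gaps.

Give weight $(1+1/L)^j$ to a gap that has been touched $j$ times. The kept gaps gain less in total than the weight of a heaviest inner gap, and such a gap is destroyed. So the total weight never exceeds $n$, and no gap is touched more than $L\lg n$ times.

The kept gaps split $u$ into nonempty pieces $u_1,\dots,u_{|v|}$. Let $\pi$ denote the rule together with this splitting. Append the event $(\pi,i)$ to the *history* of the $i$th kept gap. There are $q^{O(\Omega)}$ events, and hence $n^{O(\Omega^2\lg q)}$ histories of length at most $L\lg n$.

Form a context-free grammar with nonterminals $(\alpha,u,\beta)$, where $\alpha,\beta$ are such histories and $1\le|u|\le L$. It has three kinds of productions.

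- *Leaf:* $(\emptyset,g,\emptyset)\Rightarrow g$ for a single symbol $g$.
- *Split:* $(\alpha,uu',\beta)\Rightarrow(\alpha,u,\zeta)(\zeta,u',\beta)$.
- *Undo*, for $\pi$ and an index $i$: $(\alpha',v_i,\beta')\Rightarrow(\alpha,u_i,\beta)$. Here $v_i$ is the $i$th symbol of $v$. The history $\alpha'$ is $\alpha$ extended by $(\pi,i-1)$, unless $i=1$, when $\alpha'=\alpha$. The history $\beta'$ is $\beta$ extended by $(\pi,i)$, unless $i=|v|$, when $\beta'=\beta$.

A *row* is a sequence of single-symbol nonterminals in which adjacent histories agree and the two outer histories are empty. By construction, every reachable circuit is spelled by a row that derives the input.

Conversely, take a row with a parse of the input in which not every root is a leaf. The leftmost non-leaf root has an empty left history, so it is an undo with index $1$. Choose the rightmost root that is an undo with index $1$, and let it belong to $\pi$.

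If $|v|>1$, its right history ends in $(\pi,1)$. So it has a right neighbor, which is an undo with index greater than $1$, and hence is the undo $(\pi,2)$. Continuing in this way, we find $|v|$ consecutive roots that spell $v$. Expanding them gives a row with $u$ in place of $v$. By induction, the original row spells a reachable circuit.

Add start symbols that generate the rows of each length up to $n+1$. The grammar has size $n^{O(\Omega^2\lg q)}$ and no empty productions. Parsing with such a grammar takes polynomial work and polylogarithmic span in the combined size of the grammar and the input [15]. Return the shortest row that has a parse. ∎

## 9 Related Work

**Circuit optimization.** Local optimality is due to Arora et al. [1], and the notion of a well-behaved oracle and the POPQC algorithm are due to Liu et al. [13]. Known hardness results for circuit optimization concern the global optimum [12, 17]. The problems in Corollaries 10 and 11, by contrast, are solvable in near-linear sequential time for constant $\Omega$.

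**Length-reducing rewriting.** The closest earlier work is on growing context-sensitive grammars, whose rules are length-reducing rules read backward. For a fixed grammar, membership is in LOGCFL [6, 8]. When the rules are part of the input, membership is NP-complete [5, 7], and the word problem for confluent systems is P-complete [14]. Baader and Giesl [2] study the related problem of reaching a small term.

Those hardness results let the rule set vary with the input and impose no semantics on the letters. Ours use one oracle whose rules preserve unitaries, and they determine the dependence on rule length and alphabet size. In particular, Corollary 12 shows under ETH that the exponent in the Dahlhaus–Warmuth theorem must grow quadratically with the rule length. We are not aware of an earlier bound of this kind.

**Borrowed ideas.** Supplying distant stations at exponential cost is the idea of the jeep problem [9]. Goodman and Shapiro [10] use length-reducing rules to maintain positional counters of logarithmic length. The ladder comes from Barenco et al. [3], and the merging identity in Lemma 8 is the standard commutator relation for elementary matrices.

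## 10 Discussion and Conclusion

With a worst-case oracle and a large constant $\Omega$, local optimization can carry out computations with $\Theta(\Omega^2\lg q\lg n)$ bits of memory. Under the stated hypotheses, this fixes the exponent of the work needed for span $n^{1-\varepsilon}$ by an oracle-driven algorithm, and of the time needed to find the best outcome. Under the Sequentiality Hypothesis, no optimizer matches POPQC's quality for every oracle with $f(\Omega)\,n^{O(1)}$ work and span $n^{1-\varepsilon}$.

Two limitations remain. First, our oracle deliberately overlooks easy cancellations, and $\Omega_0$ is far larger than the segment sizes used in practice. We do not know whether the bounds hold for an oracle that always returns a smallest equivalent circuit. Second, our lower bound for unrestricted optimizers has exponent proportional to $\Omega^2$, whereas Proposition 13 has exponent proportional to $\Omega^2\lg q$. We leave that gap open.
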